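\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\uPi}{\mathsf{\Pi}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{On which side do the atoms fall? A sawtooth limit for\\ probabilistic approximations in discrete models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

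\begin{abstract}
For discrete data, the inner probabilistic approximation of a possibilistic inferential model (IM) has atoms. How is their mass divided between the two sides of the maximum likelihood estimator? The IM's contour is asymptotically symmetric, which suggests an even division and a Gaussian limit, and such a limit has been claimed. We show that, in lattice exponential families, the limit instead has the sawtooth density $2\phi(z)\fr{2\kappa z|z|}$, where $\kappa\neq0$ is the slope of the variance function and $\fr{\cdot}$ is the fractional part. For a fair coin the limit is half-normal and points away from the truth, so equal-tailed credible intervals have coverage tending to zero. The sawtooth persists for every continuous, strictly unimodal ranking whose contour approaches the Gaussian one faster than $n^{-1/4}$, and this exponent is sharp. We also find the smallest calibration error compatible with a Gaussian limit, including its constant, and a simple distribution that attains it.
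\end{abstract}

\section{Introduction}
\label{S:intro}

An {\em inferential model} (IM), in the sense of \citet{ml}, quantifies uncertainty about a parameter without a prior and with finite-sample frequentist guarantees. In its current form its output is a possibility measure. For those who prefer a probability distribution, \citet{reimagined} proposed reporting an {\em inner probabilistic approximation} of that output, as a new kind of fiducial distribution. The same approximation is the basis of recent computational methods \citep[e.g.,][]{kz}.

\citet{mp} carried this proposal over to discrete data. There the IM's contour has jumps, and they showed that the jumps force the approximation to have atoms. In their binomial examples the atoms carry almost all of the mass. The definition of the approximation says how much mass belongs to each {\em level} of the contour, but it does not mention left and right. This paper asks on which side of the maximum likelihood estimator the mass falls.

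One expects an even division, since the contour converges to the symmetric Gaussian contour \citep{mw}. On these grounds, Theorem~4 of \citet{mp} asserts that the approximation converges weakly to a Gaussian. That assertion turns out to be false at every parameter value of the Bernoulli and Poisson models. The contour consists of two staircases, one on each side of the estimator, and the division of mass depends on how their steps interlace. The steps have height of order $n^{-1/2}$. Skewness moves one staircase relative to the other by an amount of the same order, so its effect survives in the limit. Our contributions are as follows.

First, Section~\ref{S:limit} finds the limit in one-parameter lattice exponential families. When the variance function has non-zero slope, the limiting density is the Gaussian density times a sawtooth (Theorem~\ref{thm:saw}). At a simple zero of the slope, all of the mass goes to one side, chosen by the data (Theorem~\ref{thm:half}). For a fair coin this is the side away from the truth.

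Second, Section~\ref{S:rank} shows that the relative likelihood is not the cause. The same limit arises for every regular ranking whose contour is within $o(n^{-1/4})$ of the Gaussian contour, including those of \citet{sterne} and \citet{blaker} (Theorem~\ref{thm:universal}). Any slower rate is compatible with a Gaussian limit (Theorem~\ref{thm:sharp}).

Third, Section~\ref{S:cost} keeps the likelihood-based IM and determines how much calibration must be given up to obtain a Gaussian limit. The minimum is attained by dividing mass evenly between the endpoints of the IM's confidence intervals (Theorem~\ref{thm:cost}).

The finite-sample step structure of exact two-sided p-value functions is known; see \citet{tz} and, for Sterne's method, \citet{dumbgen}. Sawtooth functions are also familiar from lattice Edgeworth expansions \citep{esseen,bcd}, where they appear in correction terms that vanish as $n\to\infty$. To our knowledge, neither the interlacing of the two staircases nor the resulting limit has been described before. Section~\ref{S:discuss} lists some remaining questions, and the proofs are in the Appendix.

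\section{Background}
\label{S:background}

\subsection{Possibility theory}

A contour on an open interval $\TT$ is a function $\pi:\TT\to[0,1]$ with supremum 1. As in \citet[][Sec.~4.1]{mp}, we replace $\pi$ by its least unimodal majorant,
\[ \bar\pi(\theta)=\min\Bigl\{\sup_{t\le\theta}\pi(t),\ \sup_{t\ge\theta}\pi(t)\Bigr\}. \]
The two are kept notationally distinct because small differences matter here. The possibility measure is $\uPi(H)=\sup_H\bar\pi$, and its credal set $\cred(\uPi)$ consists of the probabilities $\Q$ with $\Q(H)\le\uPi(H)$ for all Borel $H$. For $\Q\in\cred(\uPi)$, define the {\em calibration error}
\begin{equation}
\label{eq:error}
e(\Q)=\sup_{\theta\in\TT}\bigl[\bar\pi(\theta)-\Q\{\bar\pi\le\bar\pi(\theta)\}\bigr]\ \ge 0.
\end{equation}
An inner probabilistic approximation, as defined in Equation~(7) of \citet{mp}, is a member $\Q^\star$ of the credal set with $e(\Q^\star)=0$.

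Such a $\Q^\star$ exists when the $\alpha$-cuts $\{\bar\pi\ge\alpha\}=[\theta_\alpha^-,\theta_\alpha^+]$ are compact, as they are for the specific rankings used below. Draw $U\sim\unif(0,1)$ and return whichever of $\theta_U^-$ and $\theta_U^+$ has the smaller value of $\bar\pi$. That value is the least value of $\bar\pi$ that is at least $U$. So, for $v$ in the range of $\bar\pi$, it is at most $v$ exactly when $U\le v$. Our results apply to every inner probabilistic approximation, however ties are broken.

\subsection{Possibilistic IMs for lattice data}

Let $X_1,\ldots,X_n$ be iid with mass function $m(x)\exp\{\theta x-A(\theta)\}$. Assume that the support is an interval of integers with at least two points, and that the natural parameter space $\TT$ is open. The true value is $\Theta$. Put $S=\sum_iX_i$ and
\[ \mu_\theta=nA'(\theta),\qquad \sigma_\theta^2=nA''(\theta),\qquad \kappa(\theta)=A'''(\theta)/A''(\theta). \]
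Thus $\kappa(\theta)$ is the derivative of the variance with respect to the mean. It equals 1 for the Poisson model and $1-2p$ for the Bernoulli model with success probability $p$. Unless the observed value $s$ of $S$ is an endpoint of its support, an event of vanishing probability that we ignore, the maximum likelihood estimator $\hat\theta$ solves $\mu_\theta=s$. Write
\[ \sigma=\sigma_{\hat\theta},\qquad \kappa=\kappa(\Theta),\qquad \hat\kappa=\kappa(\hat\theta). \]

A ranking function $\rho(y,\theta)$, which may depend on $n$, determines the IM contour
\begin{equation}
\label{eq:contour}
\pi(\theta)=\pi_s(\theta)=\prob_\theta\{\rho(S,\theta)\le\rho(s,\theta)\}.
\end{equation}
It satisfies $\prob_\theta\{\pi_S(\theta)\le\alpha\}\le\alpha$, so the $\alpha$-cuts have coverage at least $1-\alpha$ for every $n$. The standard ranking, used everywhere in the main text except Section~\ref{S:rank}, is the relative likelihood $R(y,\theta)=\prob_\theta(S=y)/\sup_t\prob_t(S=y)$.

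We use the local coordinate $z=\sigma(\theta-\hat\theta)$. A check mark denotes an object expressed in this coordinate, and $\check Q$ is the distribution function of $\check\Q$. Let $\phi$ and $\Phi$ be the density and distribution function of $Z\sim\nm(0,1)$. The Gaussian contour is $\gamma(z)=2\{1-\Phi(|z|)\}$. In this notation, the possibilistic Bernstein--von Mises theorem says that $\check\pi\to\gamma$, and the claim at issue is that $\check Q^\star\to\Phi$.

\section{Limits of inner probabilistic approximations}
\label{S:limit}

\subsection{Setup and overview}

As $\theta$ moves to the right of $\hat\theta$, the values $s+1,s+2,\ldots$ overtake $s$ in the ranking one at a time. On the $k$th right step of the contour, $\pi(\theta)=1-\prob_\theta(s<S\le s+k)$. On the $k$th left step, $\pi(\theta)=1-\prob_\theta(s-k\le S<s)$. If a step shares none of its levels with another step, then $e(\Q^\star)=0$ forces its mass to equal the distance from its top to the top of the next lower step, {\em on either side}. Table~\ref{tab:small} shows that the resulting division can be very uneven.

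\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\hline
Step & left 1 & right 1 & left 2 & right 2 & left 3\\
\hline
Largest value of $\bar\pi$ & 0.766 & 0.747 & 0.549 & 0.496 & 0.360\\
Smallest value of $\bar\pi$ & 0.754 & 0.733 & 0.528 & 0.469 & \\
Mass under $\Q^\star$ & 0.019 & 0.199 & 0.053 & 0.137 & \\
\hline
\end{tabular}
\caption{The first steps below the modal interval, for $s=6$ successes in $n=10$ Bernoulli trials. Up to rounding, the masses are successive differences of the first row.}
\label{tab:small}
\end{table}

A rough calculation shows why this persists. Let $r=k/(2\sigma)$. The $k$th steps sit at $z\approx\pm r$. On each, $1-\pi$ is the probability of $k$ consecutive integers nearly centered at the mean, so $\pi\approx\gamma\{k/(2\sigma_\theta)\}$. Since $\sigma_\theta\approx\sigma+\kappa z/2$, the two heights are about
\[ \gamma\Bigl(\frac{k-\kappa r^2}{2\sigma}\Bigr)\ \text{ on the right}\qquad\text{and}\qquad \gamma\Bigl(\frac{k+\kappa r^2}{2\sigma}\Bigr)\ \text{ on the left}. \]
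The staircases are therefore offset by $2\kappa r^2$ steps, whatever the sample size. Below a right step, the next left step comes after a fraction $\fr{2\kappa r^2}$ of a full step, where $\fr{x}=x-\lfloor x\rfloor$. This fraction is the right side's share of the mass at distance $r$.

\subsection{Case: the variance function has non-zero slope}

For $\kappa\ne0$, let $F_\kappa$ be the distribution function with density
\begin{equation}
\label{eq:saw}
f_\kappa(z)=2\phi(z)\,\fr{2\kappa z|z|},\qquad z\in\RR.
\end{equation}
Since $\fr{x}+\fr{-x}=1$ for $x\notin\ZZ$, this is a probability density. It is skew-symmetric in the sense of \citet{wbg}, with a sawtooth as its skewing function.

\begin{thm}
\label{thm:saw}
Suppose $\kappa\ne0$. Let $\Q_n$ be any inner probabilistic approximation of the likelihood-based IM or, more generally, any member of its credal set with $e(\Q_n)=o_{\prob}(n^{-1/2})$. Then $\sup_z|\check Q_n(z)-F_\kappa(z)|\to0$ in $\prob_\Theta$-probability.
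\end{thm}

The limit is never Gaussian. The side of $\hat\theta$ on which the variance is larger receives limiting mass
\begin{equation}
\label{eq:light}
\E\fr{2|\kappa|Z^2}=2|\kappa|-\sum_{j\ge1}\gamma\Bigl(\sqrt{j/(2|\kappa|)}\Bigr)<\min\{2|\kappa|,\tfrac12\},
\end{equation}
where the bound $\frac12$ holds because $Z^2$ has a strictly decreasing density. For Poisson data, the mass to the right of $\hat\theta$ tends to about 0.38, whatever the mean. For Bernoulli data with $p=0.6$, the running example of \citet{mp}, the mass to the left tends to about 0.25. They observed that the Gaussian fit is poorest near $\hat\theta$, and Theorem~\ref{thm:saw} shows that this discrepancy does not go away.

Two remarks are in order. First, the absolute value of a draw from $F_\kappa$ is half-normal. So the sawtooth cannot be detected through the levels of the contour, and it does not affect credible sets built from those levels. Second, the proof of Theorem~4 in \citet{mp} takes the map from a contour to its approximation to be continuous at $\gamma$. To see that it is not, fix $a\in(0,1)$. Take the contour that equals 1 at the origin and, where $(k-1)/N<|z|\le k/N$, equals $\gamma(k/N)$ on the right and $\gamma\{(k+a)/N\}$ on the left. As $N\to\infty$ it converges uniformly to $\gamma$, while the mass on the right tends to $a$.

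\subsection{Case: the variance function has zero slope}

One might expect the Gaussian limit to return in a symmetric model. But $F_\kappa$ tends to the law of $-|Z|$ as $\kappa\downarrow0$, and to that of $|Z|$ as $\kappa\uparrow0$. When two steps are almost level, the one that reaches lower takes almost all of their joint mass. At $\kappa=0$, deciding which one reaches lower requires their heights to within $o(n^{-1})$.

\begin{thm}
\label{thm:half}
Suppose $A'''(\Theta)=0$ and $A''''(\Theta)\ne0$, and let $\Q_n$ be as in Theorem~\ref{thm:saw}. Let $G_n$ be the distribution function of $-|Z|$ if $\hat\kappa>0$, and of $|Z|$ otherwise. Then $\sup_z|\check Q_n(z)-G_n(z)|\to0$ in $\prob_\Theta$-probability.
\end{thm}

Theorems~\ref{thm:saw} and \ref{thm:half} together cover every parameter value of the binomial, Poisson, and negative binomial models.

\subsection{Consequences for fiducial inference}

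For a fair coin, $\hat\kappa=1-2\hat p$, so the mass moves away from $\frac12$. With limiting probability one half, $\Q^\star$ is all but certain that the coin favors heads. Otherwise it is all but certain that the coin favors tails. This is false confidence \citep{bmf}, and it occurs for a one-sided hypothesis about a scalar parameter.

\begin{cor}
\label{cor:coverage}
Let $\Q_n$ be as in Theorem~\ref{thm:saw}, with $\beta$-quantile $q_n(\beta)$, and let $\alpha,\beta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\kappa\ne0$, then $\prob_\Theta\{\Theta\le q_n(\beta)\}\to\Phi\{F_\kappa^{-1}(\beta)\}$.
\item[(b)] In the Bernoulli model, the coverage of $[q_n(\alpha/2),q_n(1-\alpha/2)]$ tends to a limit below $\frac12$ if $0<|p-\frac12|\le\alpha/8$, and tends to $0$ if $p=\frac12$.
\end{itemize}
\end{cor}

Away from $p=\frac12$, the errors in the two tails can nearly cancel. By part~(a), the 95\% equal-tailed interval has limiting coverage of about 0.95 at $p=0.6$. This falls to about 0.89 at $p=0.51$ and 0.48 at $p=0.505$.

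\section{Other ranking functions}
\label{S:rank}

It is natural to hope that a better ranking would remove the problem. Call $\rho$ {\em regular} if it is continuous in $\theta$, its contour \eqref{eq:contour} has supremum 1, and it is strictly unimodal in $y$:
\[ \rho(y_2,\theta)>\min\{\rho(y_1,\theta),\rho(y_3,\theta)\}\quad\text{for support points }y_1<y_2<y_3. \]
For such a ranking, the values that outrank $s$ still form a run of consecutive integers adjacent to $s$. The ranking controls only how far that run is from being centered at the mean. An offset of $c$ standard deviations moves the step horizontally by about $c$, but changes its height only by order $c^2$. To disturb the interlacing, $c^2$ must be of order $n^{-1/2}$. This explains the exponent in the next theorem.

\begin{thm}
\label{thm:universal}
Suppose $\kappa\ne0$. Theorem~\ref{thm:saw} holds for the IM based on any sequence of regular rankings such that, for all $0<\delta<M<\infty$,
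\begin{equation}
\label{eq:rate}
\sup_z|\check\pi(z)-\gamma(z)|=o_{\prob}(1)\quad\text{and}\quad\sup_{\delta\le|z|\le M}|\check\pi(z)-\gamma(z)|=o_{\prob}(n^{-1/4}).
\end{equation}
\end{thm}

So a possibilistic Bernstein--von Mises theorem with a good rate rules out the probabilistic one. By Lemma~\ref{lem:contours}, the theorem covers the relative likelihood and Blaker's ranking $\min\{\prob_\theta(S\le y),\prob_\theta(S\ge y)\}$. For Bernoulli and Poisson data it also covers Sterne's ranking $\prob_\theta(S=y)$.

To show that the exponent is sharp, we perturb the relative likelihood just enough to scramble the interlacing. Let $\zeta(y,\theta)=\sign(y-\mu_\theta)\{-2\log R(y,\theta)\}^{1/2}$ be the signed likelihood root, and put
\begin{equation}
\label{eq:wobble}
\rho(y,\theta)=-|\zeta(y,\theta)-\eps_n(\theta)|,\qquad \eps_n(\theta)=b_nn^{-1/4}\sin(n^{1/2}\theta).
\end{equation}
The choice $b_n=0$ gives back the likelihood-based IM.

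\begin{thm}
\label{thm:sharp}
Let $b_n\to\infty$ arbitrarily slowly, with $b_n\le\log n$. The ranking \eqref{eq:wobble} is regular, and its contour satisfies \eqref{eq:rate} with $O_{\prob}(b_nn^{-1/4})$ in place of $o_{\prob}(n^{-1/4})$. For every $\Theta\in\TT$, every inner probabilistic approximation of this IM satisfies $\sup_z|\check Q_n^\star(z)-\Phi(z)|\to0$ in $\prob_\Theta$-probability.
\end{thm}

Finite-sample validity, exact calibration, and a Gaussian limit can therefore hold together, without randomization. The ranking \eqref{eq:wobble} is artificial, however, and the next section gives a more practical remedy.

\section{The cost of a Gaussian limit}
\label{S:cost}

Return to the likelihood-based IM. Let $\Q^\circ$ be the law of the point obtained by drawing $U\sim\unif(0,1)$ and then choosing $\theta_U^-$ or $\theta_U^+$ with equal probability. This is the sampler that \citet{reimagined} recommends for continuous data; see also \citet{dfmp}. For a continuous contour it gives an inner probabilistic approximation. With jumps it generally does not, but among members of the credal set with a Gaussian limit it comes as close as possible.

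\begin{thm}
\label{thm:cost}
For the likelihood-based IM, the following hold.
\begin{itemize}
\item[(a)] $\Q_n^\circ$ belongs to the credal set. Its equal-tailed interval, the set of $\theta$ for which both $\Q_n^\circ(-\infty,\theta]$ and $\Q_n^\circ[\theta,\infty)$ are at least $\alpha/2$, is the $\alpha$-cut. For every $\Theta$,
\[ \sup_z|\check Q_n^\circ(z)-\Phi(z)|=o_{\prob}(1)\quad\text{and}\quad \sigma\,e(\Q_n^\circ)\le\tfrac12\phi(0)+o_{\prob}(1). \]
\item[(b)] If $\kappa\ne0$, then any $\Q_n$ in the credal set with $\sup_z|\check Q_n(z)-\Phi(z)|=o_{\prob}(1)$ has
\[ \sigma\,e(\Q_n)\ge\tfrac12\phi(0)-o_{\prob}(1). \]
\end{itemize}
\end{thm}

The cost of a Gaussian limit is thus a calibration error of about $0.2/\sigma$. In return, the equal-tailed intervals of $\Q^\circ$ are the IM's own confidence intervals, which have guaranteed coverage at every sample size. When quantiles or one-sided probabilities are to be reported, this is a strong reason to prefer $\Q^\circ$ to $\Q^\star$.

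\section{Conclusion}
\label{S:discuss}

For lattice data, exact calibration makes a probabilistic approximation sensitive to features of the contour whose size is of order $n^{-1/2}$ or smaller. The result is the sawtooth limit \eqref{eq:saw} or, for a fair coin, a half-normal limit on the wrong side of the estimator. The possibilistic IM itself remains valid and efficient. A Gaussian limit can be recovered by accepting a calibration error of order $n^{-1/2}$, or a contour error slightly larger than $n^{-1/4}$.

Some questions remain. We have not treated the likelihood-based IM at points where the third and fourth cumulants both vanish. Theorems~\ref{thm:universal} and \ref{thm:sharp} identify the critical exponent, but do not say whether a Gaussian limit is possible with a contour error of order exactly $n^{-1/4}$. Finally, regularity of the ranking is what ensures that no step is skipped, and rankings that are discontinuous in $\theta$ or have many ties may lead to other limits.

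\appendix

\section{Technical details}

\subsection{Conventions and preliminary expansions}

In the lemmas, the data are a non-random sequence $s=s_n$ with $\hat\theta\to\Theta$, so $\sigma$ has exact order $n^{1/2}$. Statements in probability follow by passing to subsequences along which the hypotheses hold almost surely. We drop the check marks on contours, so that $\pi(z)$ is the value at $\theta=\hat\theta+z/\sigma$. Uniformly for bounded $z$, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
\mu_\theta=s+\sigma z+O(1),\qquad \sigma_\theta=\sigma+\tfrac12\hat\kappa z+O(\sigma^{-1}).
\end{equation}
The reflection $(S,\theta)\mapsto(-S,-\theta)$ exchanges left and right and changes the sign of $\kappa$.

Let $\He_j$ be the Hermite polynomials, let $\lambda_j=nA^{(j)}(\theta)/\sigma_\theta^j$, and put
\[ P(\xi)=1+\tfrac16\lambda_3\He_3(\xi)+\tfrac1{24}\lambda_4\He_4(\xi)+\tfrac1{72}\lambda_3^2\He_6(\xi). \]
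The local Edgeworth expansion for integer-valued variables with span one and five finite moments \citep[][Ch.~VII]{petrov} states that, uniformly in $y\in\ZZ$,
\begin{equation}
\label{eq:local}
\sigma_\theta\,\prob_\theta(S=y)=\phi(\xi)P(\xi)+O(n^{-3/2}),\qquad \xi=(y-\mu_\theta)/\sigma_\theta.
\end{equation}
Its proof by Fourier inversion uses only an upper bound on the moments, a lower bound on the variance, and a bound below 1 on the modulus of the characteristic function away from the multiples of its period. By continuity these hold uniformly for $\theta$ in a compact subset of $\TT$. Hence \eqref{eq:local} is uniform on such sets, as is the Berry--Esseen bound.

\begin{lem}
\label{lem:window}
Let $W$ be a run of $k=O(n^{1/2})$ consecutive integers with midpoint $\mu_\theta+c\sigma_\theta$, and let $h=k/(2\sigma_\theta)$. Uniformly for $\theta$ in a compact set and bounded $c$,
\begin{equation}
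\label{eq:window}
\prob_\theta(S\in W)=\int_{c-h}^{c+h}\phi(\xi)\Bigl\{P(\xi)-\frac{\He_2(\xi)}{24\sigma_\theta^2}\Bigr\}\,d\xi+O(n^{-3/2}),
\end{equation}
and consequently
\begin{equation}
\label{eq:window2}
\prob_\theta(S\notin W)=\gamma(h)+h\phi(h)c^2+O(c^4+|c|n^{-1/2}+n^{-1}).
\end{equation}
\end{lem}

\begin{proof}
Sum \eqref{eq:local} over $W$. This is a midpoint rule for $f=\phi P$ on $[c-h,c+h]$ with mesh $1/\sigma_\theta$, so it equals $\int f-(24\sigma_\theta^2)^{-1}\int f''+O(n^{-3/2})$. Since $f''=\phi\He_2+O(n^{-1/2})$, we get \eqref{eq:window}. The $\He_3$ term contributes $O(|c|n^{-1/2})$, because $\phi\He_3$ is odd. The leading term is $\Phi(h+c)+\Phi(h-c)-1=1-\gamma(h)-h\phi(h)c^2+O(c^4)$, and the others are $O(n^{-1})$.
\end{proof}

\begin{lem}
\label{lem:contours}
Consider the ranking \eqref{eq:wobble} with $0\le b_n\le\log n$, Blaker's ranking, or, for Bernoulli and Poisson data, Sterne's ranking. Each is regular, has compact $\alpha$-cuts, and has $\pi\to\gamma$ uniformly. For \eqref{eq:wobble}, uniformly for bounded $z$,
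\begin{equation}
\label{eq:wobble.contour}
\pi(z)=\gamma\{z+\eps_n(\theta)\}+O\{(1+b_n^2)n^{-1/2}\}.
\end{equation}
For the other two, $\pi-\gamma=O(n^{-1/2})$ on compact subsets of $\RR\setminus\{0\}$.
\end{lem}

\begin{proof}
All three rankings are continuous in $\theta$. They are strictly unimodal in $y$ because, respectively, $\zeta$ is strictly increasing in $y$, the two tail probabilities are strictly monotone, and the mass function is strictly log-concave. The contour equals 1 where $\zeta(s,\theta)=\eps_n(\theta)$, where the two tails at $s$ are equal, and where $s$ is a mode, respectively. (If $s$ is an endpoint of the support, use $\pi(\theta)\ge\prob_\theta(S=s)$, which has supremum 1.)

The contour is upper semicontinuous, since $1-\pi$ is a sum of non-negative lower semicontinuous terms. It therefore suffices to give, for each ranking, the expansion for bounded $z$ and a tail bound. The tail bound must vanish at the ends of $\TT$, and be uniformly small on $|z|\ge M$ for large $M$ and $n$.

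{\em The ranking \eqref{eq:wobble}.} For bounded $\xi$, Taylor's theorem gives $\zeta(y,\theta)=\xi+O(n^{-1/2})$. In particular, $\zeta(s,\theta)=-z+O(n^{-1/2})$. Write $\eps=\eps_n(\theta)$. Monotonicity of $\zeta$ and the Berry--Esseen bound give
\[ \pi(z)=2-\Phi(|z+\eps|+\eps)-\Phi(|z+\eps|-\eps)+O(n^{-1/2}), \]
which implies \eqref{eq:wobble.contour}. Chernoff's inequality bounds the tail probability at $y$, on the side away from $\mu_\theta$, by $R(y,\theta)$. Hence $\prob_\theta\{|\zeta(S,\theta)|\ge x\}\le2e^{-x^2/2}$ for $x\ge0$, and
\begin{equation}
\label{eq:tail}
\pi(\theta)\le2\exp\{-\tfrac12(|\zeta(s,\theta)|-2|\eps|)_+^2\}.
\end{equation}
Here $|\zeta(s,\theta)|$ increases to infinity as $\theta$ moves away from $\hat\theta$, and is $M+o(1)$ at $z=\pm M$.

{\em Blaker's ranking.} The event in \eqref{eq:contour} is the union of a lower and an upper tail. Each has probability between $\rho(s,\theta)-\max_y\prob_\theta(S=y)$ and $\rho(s,\theta)$. Thus $\pi\le2\rho(s,\theta)\le2R(s,\theta)$ everywhere. For bounded $z$, $\pi=\min\{1,2\rho(s,\theta)\}+O(n^{-1/2})=\gamma+O(n^{-1/2})$.

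{\em Sterne's ranking.} By \eqref{eq:local}, the event in \eqref{eq:contour} lies between the two events $\{\phi(\xi)\le\phi(z)\pm Cn^{-1/2}\}$, with $\xi$ evaluated at $S$. So $\pi-\gamma$ is $o(1)$ for bounded $z$, and $O(n^{-1/2})$ if $z$ also stays away from 0. For the tails, let $y_0$ be a mode and $t=\rho(s,\theta)/\rho(y_0,\theta)$. If $y_1>y_0$ and $\rho(y_1,\theta)\le\rho(s,\theta)$, log-concavity gives $\rho(y_1+i,\theta)\le t\rho(y_0+i,\theta)$ for all $i\ge0$. Thus $\prob_\theta(S\ge y_1)\le t$, and likewise on the left. It follows that $\pi\le2t\le2\rho(s,\theta)/\rho(s+j,\theta)$. With $j=\lfloor\sigma M\rfloor$, this bound decreases to 0 in $\theta$ and tends to $2e^{-M^2/2}$ at $z=M$. The left tail is symmetric.
\end{proof}

\subsection{The heights and masses of the steps}

The next two lemmas concern regular rankings that satisfy the following condition. It covers both \eqref{eq:rate} and \eqref{eq:wobble}.

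\medskip\noindent{\bf Condition C.} $\pi\to\gamma$ uniformly, and there are numbers $1\le B_n\le\log n$ and differentiable functions $w_n$ on $\RR\setminus\{0\}$, with $|w_n|+|w_n'|=O(B_n)$, such that
\[ \pi(z)=\gamma(z)-2\phi(z)\sigma^{-1/2}\{w_n(z)+o(1/B_n)\} \]
uniformly on compact subsets of $\RR\setminus\{0\}$.
\medskip

Since $\pi\le\bar\pi\le\gamma+\sup|\pi-\gamma|$, the majorant also converges uniformly to $\gamma$. Let $\gamma^{-1}$ be the inverse of $\gamma$ on $[0,\infty)$. We measure height in units of steps by the {\em depth} $D=2\sigma\gamma^{-1}(\bar\pi)$. For $k\in\ZZ\setminus\{0\}$, put
\[ r_k=\frac{k}{2\sigma},\qquad g_n(z)=\kappa z|z|+|z|w_n(z)^2,\qquad \ell_k=|k|-g_n(r_k), \]
and let $\psi_n(z)=g_n(z)-g_n(-z)$. On compact subsets of $\RR\setminus\{0\}$, both $g_n$ and $g_n'$ are $O(B_n^2)$. In particular, successive levels $\ell_k$ on either side differ by $1+o(1)$.

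\begin{lem}
\label{lem:steps}
Assume Condition~C and fix $0<\delta<1<M$. For large $n$ there are non-empty intervals $J_k$, indexed by the $k$ with $\delta\le|r_k|\le M$, which are disjoint and consecutive on each side of the origin. Uniformly in $k$, the endpoints of $J_k$ are $r_k+o(1)$, and $D=\ell_k+o(1)$ on $J_k$.
\end{lem}

\begin{proof}
By reflection it suffices to treat $k>0$. All estimates are uniform in $z\in[\delta/2,2M]$.

{\em Step 1: the run that outranks $s$.} By strict unimodality, $W=\{y:\rho(y,\theta)>\rho(s,\theta)\}$ is empty or is a run of integers adjacent to $s$ on one side. It is non-empty on $[\delta/2,2M]$, because $\pi<1$ there. The conditions $s+1\in W$ and $s-1\in W$ are open in $z$ and mutually exclusive, so the side does not change. At $z=2M$ the run is on the right, since otherwise $\pi\ge\prob_\theta(S\ge s)\to\Phi(2M)>\gamma(2M)$. Hence $W=\{s+1,\ldots,s+K\}$ with $K=K(z)\ge1$. The central limit theorem gives
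\[ 2\Phi(z)-1+o(1)=1-\pi(z)=\Phi(K/\sigma-z)-\Phi(-z)+o(1), \]
so $K$ is finite and $r_K=z+o(1)$.

{\em Step 2: its probability.} Define $h$ and $c$ as in Lemma~\ref{lem:window}. By \eqref{eq:taylor},
\[ c=h-z+O(\sigma^{-1})=o(1),\qquad 2\sigma h=K-\kappa z^2+o(1). \]
Then \eqref{eq:window2} gives $\pi(z)-\gamma(z)=-2\phi(z)c+O(c^2+\sigma^{-1})$. Comparing with Condition~C, we get first $c=O(B_n\sigma^{-1/2})$ and then $c=\sigma^{-1/2}\{w_n(z)+o(1/B_n)\}$. The remainder in \eqref{eq:window2} is therefore $o(\sigma^{-1})$. Since $\gamma'=-2\phi$ on $(0,\infty)$,
\begin{equation}
\label{eq:raw}
2\sigma\gamma^{-1}\{\pi(z)\}=2\sigma h-\sigma hc^2+o(1)=K-g_n(z)+o(1)=\ell_{K(z)}+o(1).
\end{equation}
The last equality uses $z-r_K=O(B_n\sigma^{-1/2})$.

{\em Step 3: no step is skipped.} Let $\tau_k=\max\{z\in[\delta/2,2M]:K(z)\le k\}$. The maximum exists because $K\ge k+1$ is an open condition, and Step~1 gives $\tau_k=r_k+o(1)$. By continuity from the right, $\rho(s+k+1,\theta)\ge\rho(s,\theta)$ at $\tau_k$. Strict unimodality then gives $\rho(s+k,\theta)>\rho(s,\theta)$ there, so $K(\tau_k)=k$. The same applies to $k-1$, so $J_k=(\tau_{k-1},\tau_k]$ is non-empty.

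{\em Step 4: the majorant.} Let $z\in J_k$. By uniform convergence to $\gamma$, $\bar\pi(z)$ is the supremum of $\pi$ over $[z,2M]$. On that interval $K\ge k$, with equality at $\tau_k$. The levels $\ell_j$ increase with $j$, so \eqref{eq:raw} gives $D(z)=\ell_k+o(1)$.
\end{proof}

\begin{lem}
\label{lem:mass}
Assume Condition~C. Let $\Q_n$ belong to the credal set, with $\bar e=\limsup\sigma e(\Q_n)<\infty$. Let $I\subset\RR\setminus\{0\}$ be a compact interval such that
\begin{equation}
\label{eq:nonres}
\lim_{\eta\downarrow0}\limsup_n\bigl|\{z\in I:\dist(\psi_n(z),\ZZ)\le\eta\}\bigr|=0,
\end{equation}
where $|\cdot|$ denotes Lebesgue measure. Then
\[ \limsup_n\Bigl|\check\Q_n(I)-\int_I2\phi(z)\fr{\psi_n(z)}\,dz\Bigr|\le2|I|\,\bar e. \]
\end{lem}

\begin{proof}
By reflection, take $I\subset(\delta,M)$, and write $e=e(\Q_n)$. For $x>0$, let $x^+$ be the infimum of the values of $D$ that are at least $x$. The possibility of $\{D\ge x\}$ is $\gamma\{x^+/(2\sigma)\}$. Apply \eqref{eq:error} along points whose depths decrease to $x^+$. Together with membership of the credal set, this gives
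\begin{equation}
\label{eq:depth}
\gamma\{x^+/(2\sigma)\}-e\le\check\Q_n\{D\ge x\}\le\gamma\{x^+/(2\sigma)\}.
\end{equation}

Let $r_k$ range over a compact neighborhood of $I$ in $(\delta,M)$. Since $\bar\pi\to\gamma$ uniformly, every point with depth within 2 of $\ell_k$ lies in one of the intervals of Lemma~\ref{lem:steps}. A left level $\ell_{-j}$ within bounded distance of $\ell_k$ has $j-k=O(B_n^2)$. For all $j$ in such a range,
\[ \ell_{-j}-\ell_k=j-k+\psi_n(r_k)+o(1). \]

Fix $\eta\in(0,\frac12)$, and call $k$ {\em good} if $\dist(\psi_n(r_k),\ZZ)>\eta$. For good $k$ and large $n$, the last display and Lemma~\ref{lem:steps} show that $J_k=\{\ell_k-\eta/2\le D<\ell_k+\eta/2\}$, and that
\[ (\ell_k-\eta/2)^+=\ell_k+o(1),\qquad(\ell_k+\eta/2)^+=\ell_k+\fr{\psi_n(r_k)}+o(1). \]
Subtracting two instances of \eqref{eq:depth} gives, uniformly over good $k$,
\begin{equation}
\label{eq:stepmass}
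\bigl|\check\Q_n(J_k)-\sigma^{-1}\phi(r_k)\fr{\psi_n(r_k)}\bigr|\le e+o(\sigma^{-1}).
\end{equation}
For any $k$, good or not, $J_k\subset\{\ell_k-\frac12\le D<\ell_k+\frac12\}$ and $(\ell_k+\frac12)^+\le\ell_k+1+o(1)$. So \eqref{eq:depth} also gives $\check\Q_n(J_k)=O(\sigma^{-1})$.

Now sum over the $2\sigma|I|+O(1)$ indices with $r_k\in I$. The union of these $J_k$ differs from $I$ by a set covered by $o(\sigma)$ steps, which has mass $o(1)$. On a grid cell $[r_k,r_{k+1}]$, of length $1/(2\sigma)$, the function $\psi_n$ varies by $o(1)$. So, for good $k$, the second term in \eqref{eq:stepmass} is the integral of $2\phi\fr{\psi_n}$ over the cell, up to $o(\sigma^{-1})$. The remaining cells lie in $\{\dist(\psi_n,\ZZ)\le2\eta\}$. They contribute at most a constant times their total length, both to the mass and to the integral. Let $n\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Proofs}

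\subsubsection{Proof of Theorems~\ref{thm:saw} and \ref{thm:universal}}

Along almost surely convergent subsequences, \eqref{eq:rate} gives Condition~C with $B_n=1$ and $w_n=0$. Then $\psi_n(z)=2\kappa z|z|$, which satisfies \eqref{eq:nonres} because $\kappa\ne0$. Lemma~\ref{lem:mass}, with $\bar e=0$, gives $\check\Q_n(I)\to\int_If_\kappa$ for every compact interval $I\subset\RR\setminus\{0\}$. Since $f_\kappa$ is a probability density, this implies weak convergence. The distribution functions converge uniformly because $F_\kappa$ is continuous. This proves Theorem~\ref{thm:universal}. The relative likelihood satisfies \eqref{eq:rate}, by Lemma~\ref{lem:contours} with $b_n=0$, so Theorem~\ref{thm:saw} follows.

\subsubsection{Proof of Theorem~\ref{thm:half}}

Because $n^{1/2}(\hat\theta-\Theta)$ is asymptotically normal, it suffices to treat data sequences along which its absolute value is bounded away from 0 and $\infty$. Since $\kappa'(\Theta)=A''''(\Theta)/A''(\Theta)\ne0$, the slope $\hat\kappa$ then has exact order $\sigma^{-1}$. By passing to subsequences and reflecting, assume $\hat\kappa>0$. Lemma~\ref{lem:steps} applies with $\ell_k=|k|$. We will show that the $k$th left step reaches strictly lower than the $k$th right step. All estimates are uniform for $r_k$ in a compact interval $I\subset(0,\infty)$.

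Let $\vartheta$ be the inverse of $A'$. The derivative of $\log R(y,\theta)$ in $y$, treated as a real variable, is $\theta-\vartheta(y/n)$. So $R(s+j,\theta)=R(s,\theta)$ exactly at
\[ t_j=\int_0^1\vartheta\Bigl(\frac{s+jx}{n}\Bigr)\,dx=\hat\theta+\frac{j}{2\sigma^2}-\frac{\hat\kappa j^2}{6\sigma^4}+O(|j|^3n^{-3}). \]
These are the jump points of \citet[][Sec.~4.2]{mp}, and they increase strictly with $j$. On the $\theta$ scale, $J_k=(t_k,t_{k+1}]$ and $J_{-k}=[t_{-k-1},t_{-k})$. Their outer endpoints are
\[ t_\pm:=t_{\pm(k+1)}=\hat\theta\pm\frac{k+1}{2\sigma^2}+O(\sigma^{-3}). \]
Expanding $A'$ and $A''$ about $\hat\theta$, and using $\hat\kappa=O(\sigma^{-1})$, gives
\[ \mu_{t_\pm}=s\pm\tfrac12(k+1)+O(\sigma^{-1}),\qquad \sigma_{t_+}^2-\sigma_{t_-}^2=\hat\kappa k+O(\sigma^{-1}). \]
The runs that outrank $s$ at $t_\pm$ have length $k$ and midpoints $s\pm(k+1)/2$. In the notation of Lemma~\ref{lem:window}, therefore,
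\[ c_\pm=O(\sigma^{-2}),\qquad h_\pm=r_k+O(\sigma^{-1}),\qquad h_+-h_-=-\hat\kappa r_k^2/\sigma+O(\sigma^{-3}). \]

Subtract the two instances of \eqref{eq:window}. At $t_\pm$ we have $\lambda_3=O(\sigma^{-2})$, so the $\He_3$ and $\He_6$ terms are $O(\sigma^{-4})$. The $\He_4$ and $\He_2$ terms are $n^{-1}$ times a smooth function of $(\theta,h,c)$. Its arguments differ by $O(\sigma^{-1})$ between the two sides, so these terms cancel up to $O(\sigma^{-3})$. Thus
\[ \pi(t_+)-\pi(t_-)=\gamma(h_+)-\gamma(h_-)+O(\sigma^{-3})=2\phi(r_k)r_k^2\,\hat\kappa/\sigma+O(\sigma^{-3}). \]
This is positive for large $n$, because $\hat\kappa/\sigma$ has exact order $\sigma^{-2}$.

Put $v=\pi(t_-)$, so that $2\sigma\gamma^{-1}(v)=k+o(1)$ by \eqref{eq:raw}. Points outside $[t_-,t_+]$ have depth at least $k+1-o(1)$, so $\bar\pi(t_-)=v$. Hence $\bar\pi\ge v$ on $J_{-k}$, while $\bar\pi\ge\pi(t_+)>v$ on $J_k$. Points between the two steps have depth at most $k-1+o(1)$. It follows that $\{\bar\pi=v\}\subset J_{-k}$, and that $\{\bar\pi<v\}$ has possibility at most $\gamma(r_{k+1})+o(\sigma^{-1})$. By \eqref{eq:error},
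\[ \check\Q_n(J_{-k})\ge v-e(\Q_n)-\gamma(r_{k+1})-o(\sigma^{-1})=\sigma^{-1}\{\phi(r_k)+o(1)\}. \]
Summing over the steps contained in $-I$ gives $\liminf\check\Q_n(-I)\ge\int_I2\phi$. This holds for every $I$, and $\int_0^\infty2\phi=1$. So $\check\Q_n$ converges weakly to the law of $-|Z|$, and the distribution functions converge uniformly.

\subsubsection{Proof of Corollary~\ref{cor:coverage}}

The function $F_\kappa$ is continuous and strictly increasing, so $\sigma\{q_n(\beta)-\hat\theta\}\to F_\kappa^{-1}(\beta)$ in probability. Also $\sigma(\Theta-\hat\theta)\to\nm(0,1)$ in distribution, which gives (a). If $0<|p-\frac12|\le\alpha/8$, then $2|\kappa|\le\alpha/2$. By \eqref{eq:light}, $F_\kappa^{-1}(\alpha/2)$ and $F_\kappa^{-1}(1-\alpha/2)$ have the same sign, so the limiting coverage is below $\frac12$. If $p=\frac12$, then $\Theta=0$, $A''''(0)=-\frac18$, and $\hat\kappa$ has the sign opposite to $\hat\theta$. By Theorem~\ref{thm:half}, with probability tending to 1, $\hat\theta$ lies strictly between $\Theta$ and the interval.

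\subsubsection{Proof of Theorem~\ref{thm:sharp}}

The claims about the ranking and its contour follow from Lemma~\ref{lem:contours}. Put $\omega=A''(\hat\theta)^{1/2}$, so that $\sigma=\omega n^{1/2}$. By \eqref{eq:wobble.contour}, Condition~C holds with $B_n=b_n$ and
\[ w_n(z)=\sign(z)\,\omega^{1/2}b_n\sin(n^{1/2}\hat\theta+z/\omega). \]
The identity $\sin^2(a+x)-\sin^2(a-x)=\sin2a\,\sin2x$ gives
\[ \psi_n(\omega x)=2\kappa\omega^2x|x|+\beta_n|x|\sin2x,\qquad \beta_n=\omega^2b_n^2\sin(2n^{1/2}\hat\theta). \]
Since $n^{1/2}(\hat\theta-\Theta)$ has a continuous limit law, $1/|\sin(2n^{1/2}\hat\theta)|$ is bounded in probability. To see this, pass to subsequences along which the non-random phase $2n^{1/2}\Theta$ converges on the circle. Hence $|\beta_n|\to\infty$ in probability, and we may assume that this holds along the data sequence.

Fix a compact interval $I\subset\RR\setminus\{0\}$ and a real $t\ne0$. Substituting $z=\omega x$,
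\[ \int_I\phi(z)e^{it\psi_n(z)}\,dz=\int a_n(x)\,e^{it\beta_n|x|\sin2x}\,dx, \]
where $a_n$ converges in $L^1$ to some $a$, because $\omega$ converges. The map $x\mapsto|x|\sin2x$ has isolated critical points, so it carries $a(x)\,dx$ to an absolutely continuous measure. By the Riemann--Lebesgue lemma, the integral tends to 0. By Weyl's criterion, $\fr{\psi_n}$ is asymptotically uniform on $[0,1]$ under the density proportional to $\phi$ on $I$. This gives both \eqref{eq:nonres} and $\int_I2\phi\fr{\psi_n}\to\int_I\phi$. Lemma~\ref{lem:mass} now gives $\check\Q_n^\star(I)\to\int_I\phi$, and the conclusion follows as for Theorem~\ref{thm:universal}.

\subsubsection{Proof of Theorem~\ref{thm:cost}}

(a) Since $\bar\pi(\theta_U^\pm)\ge U$, we have $\Q^\circ(H)\le\prob\{U\le\uPi(H)\}=\uPi(H)$. Since $\theta_U^-\le\hat\theta\le\theta_U^+$,
\[ \Q^\circ(-\infty,\theta]=\tfrac12\bar\pi(\theta)\ \text{ for }\theta<\hat\theta,\qquad \Q^\circ[\theta,\infty)=\tfrac12\bar\pi(\theta)\ \text{ for }\theta>\hat\theta. \]
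This identifies the equal-tailed interval. With $\bar\pi\to\gamma$, it also gives the Gaussian limit.

Let $\Delta$ be the supremum of the jumps of $\bar\pi$, so that $\bar\pi(\theta_U^\pm)\le U+\Delta$. Take $v=\bar\pi(\theta)$, say with $\theta\ge\hat\theta$. Then $\bar\pi(\theta_U^+)\le v$ whenever $U\le v$, and $\bar\pi(\theta_U^-)\le v$ whenever $U\le v-\Delta$. Hence $e(\Q^\circ)\le\Delta/2$.

A jump of $\bar\pi$ is no larger than the jump of $\pi$ at the same point. The points $t_j$ are distinct, so the latter is a single probability $\prob_\theta(S=y)$. For $|\theta-\hat\theta|\le n^{-1/4}$, \eqref{eq:local} bounds this by $\{\phi(0)+o(1)\}/\sigma$. For other $\theta$, \eqref{eq:tail} and concavity of the log-likelihood give $\pi(\theta)\le2R(s,\theta)\le2\exp(-Cn^{1/2})$ for some $C>0$. So $\sigma\Delta\le\phi(0)+o(1)$.

(b) Consider a data sequence along which $\check Q_n\to\Phi$ and $\sigma e(\Q_n)\to\bar e<\infty$. Lemma~\ref{lem:mass}, with $I=[\delta,2\delta]$, gives
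\[ \Bigl|\frac1\delta\int_\delta^{2\delta}\phi(z)\bigl(1-2\fr{2\kappa z^2}\bigr)\,dz\Bigr|\le2\bar e. \]
As $z\downarrow0$, $\fr{2\kappa z^2}$ tends to 0 if $\kappa>0$ and to 1 if $\kappa<0$. Letting $\delta\downarrow0$ gives $\bar e\ge\phi(0)/2$. Every subsequential limit of $\sigma e(\Q_n)$ obeys this bound, which proves the claim.

\end{document}
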